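# Minimizing Regret with a Per-Round Query Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— Label efficient prediction limits the total number of outcomes that a forecaster sees. We ask instead how many past outcomes any single prediction must depend on. Consider any class of binary classifiers with VC dimension $v\ge1$ and finite Littlestone dimension $d$, and let each prediction read $q$ past examples. We prove that the minimax regret over $n$ rounds is $\min\{n,\sqrt{nd}+n\sqrt{v/q}\}$ up to universal constants, provided that $q\ge v\ln^7(ed/v)$. In this range the Littlestone dimension sets the number of rounds, while the data behind each prediction need be no larger than a sample for i.i.d. learning. In contrast, a total budget of $q$ labels, or a window of the last $q$ examples, forces regret of order at least $\min\{n,n\sqrt{d/q}\}$. Our forecaster uses only recent labels, together with a few old unlabeled instances. For arbitrary bounded losses on a finite action set we prove a similar upper bound, with logarithmic factors, in terms of the classical Rademacher complexity. Computation is not restricted.**

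***Index Terms*— label efficient prediction, individual sequences, bounded recall, Littlestone dimension, VC dimension**

## I. Introduction

Label efficient prediction, introduced by Helmbold and Panizza [1], measures how much of a sequence must be seen in order to predict it. Cesa-Bianchi, Lugosi, and Stoltz [2] proved that, with $N$ actions, $n$ rounds, and $m$ queries, the worst-case regret is of order $n\sqrt{(\ln N)/m}$. Per round, this is also the excess risk of learning from $m$ i.i.d. observations. For an unstructured set of actions, then, an individual sequence calls for no more data than a memoryless source.

This agreement fails for structured classes. A class of binary classifiers is learned to accuracy $\varepsilon$ from about $v/\varepsilon^2$ i.i.d. examples, where $v$ is its VC dimension [3]. On individual sequences it takes about $d/\varepsilon^2$ rounds, where $d$ is its Littlestone dimension [4], [5], [6]. It also takes that many labels, however long the game lasts. The ratio $d/v$ is unbounded: a class of $2^d$ thresholds has $v=1$.

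There are two possible reasons for the larger number of labels. Predicting an individual sequence may need more data at every moment, or different predictions may simply need different data. To tell these apart, we move the budget from the game to the round. The forecaster remembers nothing, and before each prediction it may read $q$ past examples. We show that the minimax regret of every class with $1\le v\le d<\infty$ is then of order

$$
\min\Big\{n,\ \sqrt{nd}+n\sqrt{v/q}\Big\}\qquad\text{whenever } q\ge v\ln^7(ed/v). \tag{1}
$$

The first term is the regret under full information, and the second is the cost of i.i.d. learning from $q$ examples.

The forecaster attaining (1) never uses an old label. For every $\varepsilon\in(0,1)$, its regret is at most $\varepsilon n$ once $n$ exceeds a constant times $d/\varepsilon^2$, and each prediction reads only

- the last $O(v/\varepsilon^2)$ examples, and
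- $O\big((v/\varepsilon)\ln^5\frac{ed}{v\varepsilon}\big)$ older instances, without their labels, at positions that do not depend on the data.

The old instances are essential. Without them, for every class and all small $\varepsilon$, the window must have length of order $d/\varepsilon^2$.

Players who sample the history afresh in each round go back at least to Young [7]. Prediction from a recent window is studied by Lehrer and Solan [8], by Schneider and Vodrahalli [9], and, for stochastic sources, by Sharan, Kakade, Liang, and Valiant [10]. Gatmiry and Schneider [11] consider general fixed patterns of visible rounds. Peng and Rubinstein [12] limit the number of stored bits, which is a different resource. For $q\le n$, the best bound we know to follow from earlier work is $O(n\sqrt{d/q})$, obtained by restarting an optimal forecaster [6] every $q$ rounds.

Several of our tools are borrowed. The sampling scheme is the random halving used for mergeable summaries [13], and we use value functions as in [14]. Chaining over experts that are updated on sparse random sets of rounds is due to Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev [6]; see also [15]. Trying all labelings of an unlabeled sample appears in [16], among other places. The main new ingredient is Lemma 7, which makes a sequential code forget its labels at a price that involves only the VC dimension.

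## II. Sequential prediction and the per-round query model

Let $\mathcal H$ be a class of functions from a set $\mathcal X$ to $\{0,1\}$. An *example* is a pair $(x,y)$ made of an *instance* $x\in\mathcal X$ and a *label* $y\in\{0,1\}$. The game is described in Figure 1. The forecaster knows $\mathcal H$, $n$, and the current time, and it has a random seed. It carries no other information from one round to the next.

> **PREDICTION WITH A PER-ROUND BUDGET**
>
> **Parameters:** class $\mathcal H$, horizon $n$, budgets $q\ge1$ and $u\ge0$.
>
> In round $t=1,\dots,n$:
>
> 1. the environment selects $(x_t,y_t)$ and shows $x_t$;
> 2. the forecaster makes up to $q$ *full queries*, one at a time, each returning $(x_s,y_s)$ for a round $s<t$ of its choice;
> 3. it then makes up to $u$ *instance queries*, each returning only $x_s$;
> 4. it guesses $\widehat y_t\in\{0,1\}$.

Fig. 1. The per-round query model. Formula (1) is the case $u=0$.

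The regret is

$$
\sum_{t=1}^n|\widehat y_t-y_t|-\min_{h\in\mathcal H}\sum_{t=1}^n|h(x_t)-y_t| .
$$

We write $R_n(q,u)$ for the minimax expected regret over sequences fixed in advance. Section III-B extends the upper bounds to environments that react to the forecaster.

A forecaster is *nonadaptive* if the rounds it queries depend only on $t$ and the seed. It is a *window forecaster* if its full queries lie among the last $q$ rounds. The order of steps 2 and 3 matters for our lower bound. We do not treat the model in which instances are inspected for free before the labels are chosen.

For a finite list $A$ of instances, let $\mathcal H_{|A}$ be the set of labelings of $A$ produced by $\mathcal H$. Let $\Pi(m)$ be the largest size of $\mathcal H_{|A}$ over lists of length at most $m$. The VC dimension $v$ is the largest $m$ with $\Pi(m)=2^m$. Sauer's lemma [3] gives

$$
\ln\Pi(m)\le v'\ln(em/v')\qquad\text{for integers } v\le v'\le m. \tag{2}
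$$

A *tree* is a finite rooted tree in which each internal node carries an instance and has two outgoing edges, labeled 0 and 1. A branch from the root to a leaf is thus a sequence of examples. The tree is *shattered* if every branch agrees with some $h\in\mathcal H$. The Littlestone dimension $d$ is the largest depth of a complete shattered tree. Littlestone [4] gave a deterministic algorithm that errs at most $d$ times on any sequence labeled by a member of $\mathcal H$. We always assume $1\le v\le d<\infty$.

## III. A forecaster for arbitrary losses

We first describe which rounds are read. A *dyadic interval of rank $i$* is a set $\{a2^i+1,\dots,(a+1)2^i\}$, with integers $a,i\ge0$. Attach an independent fair coin to each dyadic interval of positive rank. Define *representatives* by $r(\{s\})=s$ and $r(I)=r(I')$, where $I'$ is the half of $I$ selected by the coin of $I$. Then $r(I)$ is uniform on $I$ and depends only on the coins of intervals contained in $I$.

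Fix a power of two $w$ and an integer $J\ge1$ with $n\le w2^J$. Let $S_t$ be the set of representatives of those dyadic intervals $I$ that end before $t$ and lie, together with $t$, in a dyadic interval of length $2w|I|$.

A *$k$-frame* is a dyadic interval of length $w2^k$. The rounds preceding a $k$-frame $F$ split into maximal dyadic intervals, which have distinct lengths $w2^{k+j}$ with $j\ge0$. From each such interval take the representatives of its $w$ subintervals of rank $k+j$, and give them weight $\theta^j$, where $\theta\ge2$ is a parameter. The resulting weighted set is the *summary* $\Sigma_F$.

*Lemma 1:* For $t\le n$ we have $|S_t|\le2wJ$ and $S_{t+1}\subseteq S_t\cup\{t\}$. If $t$ lies in the $k$-frame $F$, then $S_t$ contains $\Sigma_F$ and the representatives of the rank-$k$ subintervals of $F$ that end before $t$.

PROOF. Each of the ranks $0,\dots,J-1$ contributes at most $2w$ points. Every interval of rank $J-1$ ending before $t$ contributes, so higher ranks add no new points.

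Suppose that $I$ contributes to $S_{t+1}$. If it ends before $t$, it also contributes to $S_t$. If it ends at $t$, follow the coins down from $I$. Either $r(I)=t$, or $r(I)=r(I')$, where $I'$ is the left half of a dyadic interval whose right half contains $t$. Such an $I'$ contributes to $S_t$.

Finally, each maximal dyadic interval preceding $F$ is the left half of a dyadic interval containing $F$. This gives $\Sigma_F\subseteq S_t$. The claim about subintervals of $F$ is immediate. ∎

The summary of the next frame is obtained from $\Sigma_F$ as in binary addition. We add the $w$ rank-$k$ representatives of $F$ with weight 1, and then perform the carries, which we call *merges*. A merge of order $j$ takes $w$ pairs of points of weight $\theta^j$, keeps one point of each pair, and gives it weight $\theta^{j+1}$. The choices are made by coins of rank $k+j+1$, so they are independent of the $2w$ points. During $n$ rounds only the orders $j<J$ occur, and

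$$
\text{the number of merges of order } j \text{ is at most } \frac{n}{w2^{k+j+1}}. \tag{3}
$$

### A. Bounding the expected regret

In this subsection we work in the setting of [2], with actions $1,\dots,N$, an outcome space $\mathcal Y$, and a loss $\ell(i,y)\in[0,1]$. A query returns one past outcome. We write $\ell(p,y)=\sum_ip_i\ell(i,y)$ for a distribution $p$ over the actions. For $L\in\mathbb R^N$ put

$$
U_n(L)=-\min_iL_i,\qquad U_{t-1}(L)=\min_p\sup_y\big[\ell(p,y)+U_t(L+\ell(\cdot,y))\big].
$$

Then $V_n=U_0(0)$ is the minimax regret under full information. The classical Rademacher complexity, with independent uniform signs $\sigma_s$, is

$$
\rho_w=\sup_{y_1,\dots,y_w}\mathbb E\max_i\frac1w\sum_{s=1}^w\sigma_s\,\ell(i,y_s).
$$

*Theorem 2:* Let $w$ be a power of two and let $J\ge1$ be an integer with $n\le w2^J$. There is a nonadaptive forecaster that makes at most $2wJ$ queries per round and has expected regret at most $V_n+nJ\rho_w$ on every sequence.

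PROOF. Use $0$-frames and $\theta=2$. For $t\in F$, let $\widetilde L_t$ be the weighted sum of the loss vectors indexed by $\Sigma_F$, plus the loss vectors of the rounds of $F$ before $t$. The forecaster draws its action from a minimizer $p_t$ in the definition of $U_{t-1}(\widetilde L_t)$. By Lemma 1 it only has to query $S_t$.

Backward induction gives $U_t(L')-U_t(L)\le\max_i(L_i-L_i')$. By the choice of $p_t$,

$$
\ell(p_t,y_t)\le U_{t-1}(\widetilde L_t)-U_t\big(\widetilde L_t+\ell(\cdot,y_t)\big).
$$

The vector $\widetilde L_{t+1}$ arises from $\widetilde L_t+\ell(\cdot,y_t)$ by zero or more merges. Writing $L$ and $L'$ for the vectors before and after a merge, we obtain

$$
\sum_{t=1}^n\ell(p_t,y_t)\le V_n+\min_i\big(\widetilde L_{n,i}+\ell(i,y_n)\big)+\sum_{\text{merges}}\max_i(L_i-L'_i).
$$

Representatives are uniform, so $\widetilde L_n+\ell(\cdot,y_n)$ is an unbiased estimate of the cumulative loss vector. The expectation of the minimum is therefore at most the loss of the best action.

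For a merge of order $j$ with outcome pairs $(z_s,z'_s)$,

$$
L_i-L_i'=2^j\sum_{s=1}^w\sigma_s\big(\ell(i,z_s)-\ell(i,z_s')\big).
$$

Its expected maximum is at most $2^{j+1}w\rho_w$. By (3), each order contributes at most $n\rho_w$. ∎

*Remark 2.1:* Since $S_{t+1}\subseteq S_t\cup\{t\}$, a forecaster that keeps its seed never returns to an outcome it has dropped. On a fixed sequence it can therefore run in one pass, with a buffer of $2wJ$ outcomes and an eviction rule that ignores the data. Likewise, the forecaster of Theorem 4 below can run with a buffer of $q$ examples and $u$ instances.

### B. Environments that react to the forecaster

The following standard argument (see [17, Lemma 4.1]) applies both to Theorem 2 and to the game of Figure 1.

*Lemma 3:* Suppose that a forecaster has expected regret at most $R$ on every fixed sequence, and run it with a fresh seed in each round. Even if the environment knows all earlier seeds and actions, the regret is at most $R+\sqrt{(n/2)\ln(1/\delta)}$ with probability at least $1-\delta$.

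PROOF. Let $\bar\ell_t$ be the loss of round $t$ averaged over the seed. It is a deterministic function of the sequence up to round $t$. By assumption, $\sum_t\bar\ell_t$ exceeds the best cumulative loss by at most $R$ on every sequence. The differences between the realized losses and the $\bar\ell_t$ are martingale differences with conditional range at most 1. The Hoeffding–Azuma inequality finishes the proof. ∎

## IV. The optimal bound for classification

For binary losses of VC dimension $v$ one has $\rho_w=O(\sqrt{v/w})$. Theorem 2 thus loses a factor $J^{3/2}$, and its forecaster needs old labels. We now remove the factor from the leading term and dispense with the old labels.

*Theorem 4:* There is a universal constant $C$ with the following property. For every class with $1\le v\le d<\infty$, all $n,q\ge1$, and all $u\ge v$, some nonadaptive window forecaster with budgets $(q,u)$ has expected regret at most

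$$
C\left(\sqrt{nd}+n\sqrt{\frac vq}+\frac{nv}{u}\,\ln^2\frac{eu}{v}\,\ln^3\frac{edu}{v^2}\right)
$$

on every sequence.

*Corollary 5:* Assume that $q\ge v\ln^7(ed/v)$ or that $u\ge n$. Then $R_n(q,u)$ lies between two universal positive multiples of $\min\{n,\sqrt{nd}+n\sqrt{v/q}\}$.

PROOF. The lower bound is proved in Theorem 9. All budgets $u\ge n$ are equivalent, so in the second case we let $u\to\infty$ in Theorem 4.

In the first case put $\xi=q/v$. We may assume $\xi\ge4$, as otherwise the trivial bound $n$ suffices. A full query can serve as an instance query, so Theorem 4 applies with both budgets equal to $\lfloor q/2\rfloor$. Its last term is at most a constant times

$$
n\,\xi^{-1}\ln^2(e\xi)\,\big(\xi^{1/7}+\ln\xi\big)^3=O\big(n\,\xi^{-1/2}\big).\qquad∎
$$

The proof of Theorem 4 has four steps. We first reduce prediction of the arbitrary labels $y_t$ to coding of the clean labels $h(x_t)$. We then show how a code can forget old labels, and how it can forget most old instances. The last step combines these facts.

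Let $\bar v$ and $\bar d$ be $v$ and $d$ rounded up to powers of two, and let $K\ge0$ be an integer chosen later. Time is cut into *epochs* of length $T=\bar d\,2^K$, and each epoch into *blocks* of length $\bar v\,2^K$. The forecaster restarts in every epoch. It uses the scheme of Section III with horizon $T\le w2^J$ and with $\theta=2(1+1/J)$.

Until the last step we fix one epoch, number its rounds $1,\dots,T$, and fix $h\in\mathcal H$. An incomplete epoch is padded with arbitrary instances for the analysis.

### First step: From codes to regret

Let $0\le k\le K$. A *code of level $k$* assigns to each rank-$k$ interval $I$ a strictly positive distribution $Q_I(\,\cdot\mid x,c)$ on $\{0,1\}$. Here $x\in\mathcal X$, and $c$ has one bit for each rank-$k$ interval that precedes $I$ *in the same block*. The function $Q_I$ may depend only on the coins of intervals ending before $I$ begins, and on the instances indexed by $S_{\min I}$.

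Put $h_I=h(x_{r(I)})$, and let $h_{<I}$ collect these bits for the earlier rank-$k$ intervals of the block. The code length of $h$ in a block $B$, and its expected total over the epoch, are

$$
\Lambda_{k,B}=-\sum_{I\subseteq B,\ |I|=2^k}\ln Q_I\big(h_I\mid x_{r(I)},h_{<I}\big),\qquad \Lambda_k=\mathbb E\sum_B\Lambda_{k,B}.
$$

In each block a code defines a family of experts. An expert is a vector $\omega$ with one coordinate $\omega_I\in[0,1]$ for each rank-$k$ interval of the block. It generates bits recursively, setting $c_I=1$ exactly when $\omega_I\le Q_I(1\mid x_{r(I)},c_{<I})$. Its advice in round $t\in I$ is

$$
g^k_t(\omega)=\begin{cases}c_{\{t\}}&\text{if }k=0,\\ \mathbb I\{Q_I(1\mid x_t,c_{<I})\ge1/2\}&\text{if }1\le k\le K.\end{cases}
$$

We add a dummy level with $g_t^{K+1}\equiv0$ and $\Lambda_{K+1,B}=0$. Figure 2 combines the levels, using the multiplicative update of [18].

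> **Parameters:** codes of levels $0,\dots,K$; rates $\eta_k=2^{-1-k/2}$.
>
> **Initialization:** at the start of each block, $W^k(\omega,\omega')=1$ for $k=0,\dots,K$.
>
> In each round $t$ of the block:
>
> 1. for each $k$, let $a^k_t(\omega,\omega')=g^k_t(\omega)-g_t^{k+1}(\omega')$ and $p^k_t=\int W^ka^k_t\big/\int W^k$;
> 2. let $p_t=\sum_kp^k_t$, and guess 1 with probability $p_t$ clipped to $[0,1]$;
> 3. let $\tau_t=1$ if $y_t\ge p_t$ and $\tau_t=-1$ otherwise, and multiply each $W^k$ by $1+\eta_k\tau_ta^k_t$.

Fig. 2. The forecaster within a block. Integrals are with respect to Lebesgue measure on the pairs $(\omega,\omega')$.

The weights need not be stored. If the block starts at $t_0$, then $S_s\subseteq S_{t_0}\cup\{t_0,\dots,s-1\}$ for $s\ge t_0$, by Lemma 1. Hence $p_t$ can be recomputed from $x_t$, the earlier examples of the block, and the instances indexed by $S_{t_0}$. This takes at most $\bar v2^K$ full queries and $2wJ$ instance queries.

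*Lemma 6:* On any initial part of the epoch, the expected loss of this forecaster exceeds the loss of $h$ by at most

$$
6\sum_{k=0}^K2^{k/2}\Lambda_k+2^{-K/2}\,T .
$$

PROOF. In a block $B$, the level-$k$ experts that generate $c_I=h_I$ for all $I$ form a set of measure $e^{-\Lambda_{k,B}}$. They all give the same advice, which we denote by $\bar g^k_t$. Put $\bar a^k_t=\bar g^k_t-\bar g^{k+1}_t$. Since $\bar g^0_t=h(x_t)$, we have $\sum_{k=0}^K\bar a^k_t=h(x_t)$. Clipping does not increase $|p_t-y_t|$, and

$$
|p_t-y_t|-|h(x_t)-y_t|\le\tau_t\big(h(x_t)-p_t\big)=\sum_{k=0}^K\tau_t\big(\bar a^k_t-p^k_t\big). \tag{4}
$$

After any initial part of $B$,

$$
\prod_t\big(1+\eta_k\tau_tp_t^k\big)=\int W^k\ \ge\ e^{-\Lambda_{k,B}-\Lambda_{k+1,B}}\prod_t\big(1+\eta_k\tau_t\bar a_t^k\big).
$$

Taking logarithms and using $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, we get

$$
\sum_t\tau_t\big(\bar a^k_t-p^k_t\big)\le\frac{\Lambda_{k,B}+\Lambda_{k+1,B}}{\eta_k}+\eta_k\sum_t\big(\bar a_t^k\big)^2. \tag{5}
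$$

Let $D_k$ be the expected number of rounds of the epoch with $\bar g^k_t\ne h(x_t)$. Then $D_0=0$ and $D_{K+1}\le T$. Let $1\le k\le K$ and let $I$ have rank $k$. The vector $(\bar g^k_t)_{t\in I}$ depends only on coins of intervals preceding $I$, so it is independent of the uniform point $r(I)$. Moreover, a disagreement at $r(I)$ adds at least $\ln2$ to the code length. Hence

$$
D_k=2^k\,\mathbb E\sum_I\mathbb I\big\{\bar g^k_{r(I)}\ne h_I\big\}\le2^{k+1}\Lambda_k .
$$

Summing (5) over blocks and levels and using (4), we bound the expected excess loss by

$$
\sum_{k=0}^K\left(\frac{\Lambda_k+\Lambda_{k+1}}{\eta_k}+\eta_k(D_k+D_{k+1})\right)\le\big(3+2\sqrt2\big)\sum_{k=0}^K2^{k/2}\Lambda_k+\eta_KT.\qquad∎
$$

### Second step: Forgetting labels

A good code for $h$ normally conditions on all earlier values of $h$, whereas our codes may use only the current block. The next lemma closes this gap. At the end of each segment it forms the posterior for every labeling that $\mathcal H$ could have produced, and it keeps the uniform average of these posteriors.

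*Lemma 7:* Let $\Sigma$ be a finite list of instances, followed by instances $z_1,\dots,z_m$ that are cut into segments $A_1,A_2,\dots$ of fixed lengths. Suppose that a rule $P$ specifies strictly positive conditional distributions $P(c_i\mid c_0,c_1,\dots,c_{i-1})$, where $c_0\in\mathcal H_{|\Sigma}$ and $c_1,\dots,c_i$ are bits. Suppose also that the $i$-th of these involves no instances other than $\Sigma,z_1,\dots,z_i$.

Then there is a strictly positive rule $Q$, with the same restriction on instances, that conditions each bit only on the earlier bits of its own segment. For every $h\in\mathcal H$ it satisfies

$$
-\ln Q(h)\le-\ln P(h)+\ln|\mathcal H_{|\Sigma}|+\sum_j\ln|\mathcal H_{|A_j}| .
$$

Here $P(h)$ and $Q(h)$ are the products of the $m$ conditional probabilities at $c_0=h_{|\Sigma}$ and $c_i=h(z_i)$.

PROOF. We construct distributions $\pi_j$ on labelings of $\Sigma,A_1,\dots,A_j$. Let $\pi_0$ be uniform on $\mathcal H_{|\Sigma}$. For $a\in\{0,1\}^{A_j}$, let $P(a\mid c)$ be the probability that $P$ gives to $a$ after the labeling $c$. Put

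$$
Q_j(a)=\sum_c\pi_{j-1}(c)\,P(a\mid c),\qquad
\pi_j(c,a)=\frac{\mathbb I\{a\in\mathcal H_{|A_j}\}}{|\mathcal H_{|A_j}|}\cdot\frac{\pi_{j-1}(c)\,P(a\mid c)}{Q_j(a)} .
$$

Summing first over $c$ shows that $\pi_j$ is a probability distribution. It is determined by the instances up to the end of $A_j$.

Within $A_j$, let $Q$ use the successive conditional distributions of $Q_j$. The marginal of $Q_j$ on an initial part of $A_j$ involves no later instance, so $Q$ has the required form.

Evaluate the recursion at the labels of $h$ and multiply over all segments. For the last distribution $\pi$ we find

$$
1\ \ge\ \pi(h)=\frac{P(h)}{Q(h)\,|\mathcal H_{|\Sigma}|\prod_j|\mathcal H_{|A_j}|}.\qquad∎
$$

### Third step: Forgetting instances

For an example $(x,y)$, define the function $e_{x,y}(f)=\mathbb I\{f(x)\ne y\}$ on $\mathcal H$. Lemma 11 in the Appendix provides a potential $\Phi$ on bounded functions $L:\mathcal H\to[0,\infty)$, and a prediction rule $\phi(L,x)\in\{0,1\}$, such that

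$$
\Phi(0)\le d,\qquad\Phi(L)\ge-\inf L,\qquad\Phi(L')-\Phi(L)\le\sup(L-L'), \tag{6}
$$

$$
\Phi(L+e_{x,y})\le\Phi(L)-\tfrac15\,\mathbb I\{\phi(L,x)\ne y\}. \tag{7}
$$

Fix $k$, and let $I$ be a rank-$k$ interval in the $k$-frame $F$. Take the points of $\Sigma_F$ with their weights, and the representatives of the earlier rank-$k$ intervals of $F$ with weight 1. Given a labeling $c$ of these points, let $L_I^c$ be the weighted sum of the functions $e_{x_s,c_s}$. We write $L^h_I$ when the labeling is given by $h$. Put $\Gamma=\ln\Pi(2wJ)$.

*Lemma 8:* The number $M_k$ of rank-$k$ intervals of the epoch with $\phi(L^h_I,x_{r(I)})\ne h_I$ satisfies

$$
\mathbb EM_k\le5d+14\,J^2\,\Gamma\,\frac{T}{w2^k}.
$$

PROOF. Follow the function $L^h_I$ through the epoch. It starts at 0 and always vanishes at $h$. By (6), its potential starts at no more than $d$ and stays nonnegative. By (6) and (7),

$$
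M_k/5\le d+\sum_{\text{merges}}\sup(L-L'),
$$

where $L$ and $L'$ are the functions before and after a merge.

Consider a merge of order $j$, and condition on its $2w$ points. For $f\in\mathcal H$ we have $(L-L')(f)=\theta^j\sum_{i=1}^wX_i$, with one independent variable for each pair. If $f$ and $h$ agree at both points of the pair, then $X_i=0$. If they disagree at both, then $X_i=-2/J$. Otherwise $X_i=-1/J\pm(1+1/J)$ with equal probabilities, and

$$
\ln\mathbb E\,e^{X_i/(2J)}\le-\frac1{2J^2}+\frac{(1+1/J)^2}{8J^2}\le0 .
$$

Thus $\mathbb E\exp\big(\sum_iX_i/(2J)\big)\le1$ for every $f$. The sum depends on $f$ only through one of at most $\Pi(2w)$ labelings. Jensen's inequality gives

$$
\mathbb E\sup(L-L')\le2J\,\theta^j\ln\Pi(2w)\le2^{j+1}eJ\,\Gamma ,
$$

where we used $(1+1/J)^j\le e$ for $j<J$. By (3), each of the $J$ orders contributes at most $eJ\Gamma T/(w2^k)$. Finally, $5e<14$. ∎

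### Fourth step: Conclusion of the proof of Theorem 4

We build the code of level $k$ frame by frame. A frame longer than the epoch is truncated. In a frame $F$, apply Lemma 7 to the instances of $\Sigma_F$, followed by those of the rank-$k$ representatives in $F$. The segments are the intersections of $F$ with the blocks. The rule $P$ gives probability $1-\alpha_k$ to the bit $\phi(L_I^c,x_{r(I)})$, where

$$
\alpha_k=2^{k-K-1}\le1/2 .
$$

Let $Q_I(\,\cdot\mid x,c)$ be the conditional distribution supplied by Lemma 7 when the next instance is $x$. By Lemma 1 this is a code of level $k$.

We now bound its length. Since $-\ln(1-\alpha_k)\le2\alpha_k$, the terms $-\ln P(h)$ add up over the frames to at most

$$
M_k\ln(1/\alpha_k)+2\alpha_kT2^{-k}\le(K-k+1)M_k+\bar d .
$$

At most $T/(w2^k)$ summaries are nonempty, and each contributes at most $\Gamma$. The segments are either all frames or all blocks. In the first case they contribute at most $\Gamma T/(w2^k)$. In the second case, by (2), they contribute at most

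$$
(\bar d/\bar v)\ln\Pi\big(\bar v2^{K-k}\big)\le\bar d\,(K-k+1).
$$

With Lemma 8 we obtain

$$
\Lambda_k\le7\bar d\,(K-k+1)+16\,(K+1)J^2\,\Gamma\,\frac T{w2^k}.
$$

Substitute this in Lemma 6 and sum the two series over $k$. Since $\bar d\,2^{K/2}=2^{-K/2}T$, the expected excess loss in an epoch is at most

$$
T\left(500\cdot2^{-K/2}+330\,\frac{(K+1)J^2\,\Gamma}{w}\right). \tag{8}
$$

It remains to choose the parameters. Let $K$ be the largest integer with

$$
2^K\le\min\big\{n/\bar d,\ q/\bar v,\ (u/v)^2\big\}.
$$

If $K<0$, then $n<2d$ or $q<2v$, and the theorem is trivial. Otherwise put $J=K+1+\log_2(\bar d/\bar v)$. Then

$$
K+1=O\big(\ln(eu/v)\big),\qquad J=O\big(\ln(edu/v^2)\big).
$$

If $u<2\bar vJ$, the last term in the theorem is at least a constant times $n$, and again there is nothing to prove. Otherwise let $w$ be the largest power of two with $2wJ\le u$. Then $w\ge\bar v$, so $T=\bar v2^{J-1}\le w2^J$, and both budgets are respected. We also have $w>u/(4J)$ and $\Gamma\le v\ln(eu/v)$. By the maximality of $K$,

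$$
2^{-K/2}\le2\big(\sqrt{d/n}+\sqrt{v/q}+v/u\big).
$$

There are at most $2n/T$ epochs. Summing (8) over them, with $h$ a best hypothesis for the whole sequence, proves the theorem. ∎

## V. Lower bounds

The first theorem completes Corollary 5. It also shows that the VC dimension cannot replace the Littlestone dimension under a total budget, or with a window alone. Its proof adapts the standard arguments of [2], [3], and [5].

*Theorem 9:* For every class with $1\le v\le d<\infty$, and all $n,q,m\ge1$ and $u\ge0$, the following hold.

(a) Suppose that a forecaster has unlimited memory and sees all past instances, but reads at most $m$ labels in total. On some sequence its expected regret is at least $\frac n{24}\min\{1,\sqrt{d/m}\}$.

(b) $R_n(q,u)\ge\max\big\{\frac1{24}\min\{n,\sqrt{nd}\},\ \frac n{12}\min\{1,\sqrt{v/q}\}\big\}$.

(c) Every window forecaster with $u=0$ has expected regret at least $\frac n{34}\min\{1,\sqrt{d/q}\}$ on some sequence.

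PROOF. We draw the sequence at random before the game, using a vector $\beta$ of independent fair bits and a corresponding $h_\beta\in\mathcal H$. There are two kinds of rounds, with independent label noise. A *filler* has a fixed instance and a fair random label. A *test of bit $i$* has an instance with $h_\beta(x)=\beta_i$, and its label equals $\beta_i$ with probability $1/2+\gamma$. The expected regret is at least $2\gamma$ times the expected number of tests in which the guess differs from the tested bit.

For $\gamma\le1/4$, the Kullback–Leibler divergence between the two possible laws of a test label is at most $16\gamma^2$. Suppose that the laws of the forecaster's information under $\beta_i=0$ and $\beta_i=1$ have divergence at most $\kappa$, in either direction. By Pinsker's inequality, the guess then differs from $\beta_i$ with probability at least

$$
\tfrac12\big(1-\sqrt{\kappa/2}\big). \tag{9}
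$$

This expression is convex in $\kappa$, and it is at least $1/4$ for $\kappa\le1/2$. When we use a shattered tree, bit $i$ is tested at the node reached by $\beta_{<i}=(\beta_1,\dots,\beta_{i-1})$.

(a) We may assume $m\le n$. Take a shattered tree of depth $d'=\min\{d,n\}$, and put

$$
\gamma=\tfrac16\min\{1,\sqrt{d'/m}\}=\tfrac16\min\{1,\sqrt{d/m}\}.
$$

Stage $i=1,\dots,d'$ consists of $\lfloor n/d'\rfloor$ tests of bit $i$. Any remaining rounds are fillers.

Let $m_i$ count the labels of stage $i$ that are read by the end of that stage. Given $\beta_{<i}$, the chain rule shows that (9) holds throughout the stage with $\kappa=16\gamma^2\,\mathbb E[m_i\mid\beta_{<i}]$; here we take the smaller of the two divergences. The average of $\kappa$ over $i$ and $\beta$ is at most $16\gamma^2m/d'\le1/2$. There are at least $n/2$ tests, so the regret is at least $n\gamma/4$.

(b) The first bound is (a) with $m=n$. For the second, take $v$ instances on which $\mathcal H$ realizes all labelings, and let $\beta$ be the labeling of $h_\beta$. Every round tests an independent uniformly chosen bit, with $\gamma=\frac16\min\{1,\sqrt{v/q}\}$.

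Condition on the seed, on the index $i$ tested in round $t$, and on the other bits of $\beta$. Each new full query returns an independent example, and adds at most $16\gamma^2/v$ to the divergence. The subsequent instance queries add nothing. Thus $\kappa\le16\gamma^2q/v\le1/2$, and the regret is at least $n\gamma/2$.

(c) Take a shattered tree of depth $d$. Let $s=\lceil q/d\rceil$ and $\gamma=1/(6\sqrt s)$. A *pass* tests the bits $1,\dots,d$ in order, each $s$ times. Alternate passes with runs of $q$ fillers, always using the same $\beta$. At least $n/2$ rounds are tests.

During a test of bit $i$, the window meets no earlier pass. Given $\beta_{<i}$, it depends on $\beta_i$ through fewer than $s$ labels, so $\kappa\le1/2$. The regret is at least $n\gamma/4$, and $s\le2\max\{1,q/d\}$. ∎

The second theorem concerns the last term of Theorem 4. For window forecasters, its factor $nv/u$ cannot be improved in general. For nonadaptive forecasters, some logarithmic dependence on $d$ is necessary.

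*Theorem 10:*

(a) For all integers $v\ge1$ and $D\ge q$, there is a class with VC dimension $v$ and Littlestone dimension $vD$ for which the following holds. Every window forecaster with budgets $(q,u)$, $u\ge1$, has expected regret at least $\frac n{16}\min\{1,v/u\}$ on some sequence.

(b) Let $\mathcal H$ be any class with $2\le d\le n$, and put $A=\lceil n/d\rceil$. If

$$
q+u\le\frac{\ln(d/2)}{4\ln(2A)},
$$

then every nonadaptive forecaster has expected regret at least $n/8$ on some sequence.

PROOF. We use fillers and noiseless tests, that is, $\gamma=1/2$.

(a) The domain consists of $v$ disjoint copies of $\{1,\dots,2^D-1\}$, and a hypothesis is an arbitrary threshold function on each copy. This class has the stated dimensions. Each copy has a shattered tree of depth $D$ and its own hidden bits.

Cut time into slots of length $2q$, and put $\lambda=\frac12\min\{1,v/u\}$. Independently, each slot is assigned to a uniformly chosen copy with probability $\lambda$, and is otherwise unassigned. The first half of an assigned slot tests the bits $1,\dots,q$ of its copy. All other rounds are fillers. The expected number of tests is at least $\lambda n/2$.

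During a test, the window contains only fillers and earlier tests of the current slot. Give the forecaster the assignment of every slot it queries. Each newly queried earlier slot belongs to the current copy with probability $\lambda/v$. Hence, with probability at least $1-u\lambda/v\ge1/2$, no such slot is found. On this event, flipping the tested bit changes nothing that the forecaster sees. Each test is therefore failed with probability at least $1/4$, and the regret is at least $\lambda n/8$.

(b) Take a shattered tree of depth $d$ and an integer $s\le d/2$. A pass tests $s$ consecutive bits, once each, and is followed by $s$ fillers. Repeat it $A$ times, and then move on to the next $s$ bits. In $n$ rounds this uses at most $n/(2A)+s\le d$ bits, and at least $n/2$ rounds are tests.

In a test at time $t$, the only past rounds affected by the tested bit lie at a distance from $t$ in the range $(s,2As)$. If no query falls in this range, the test is failed with probability $1/2$.

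The ranges for $s=1,2A,(2A)^2,\dots$ are disjoint, and at least $4(q+u)$ of these values satisfy $s\le d/2$. The law of the queried rounds does not depend on $s$. So, for one of these values, the expected number of rounds with a query in its range is at most $n/4$. The regret is then at least $(n/2-n/4)/2=n/8$. ∎

For example, take thresholds, let $u=0$, fix a large $q$, and let $n=qd$ with $d\to\infty$. Part (b) shows that nonadaptive forecasters cannot attain (1) without some condition on $q$. For $u=0$ and $v\le q<v\ln^7(ed/v)$, our bounds determine the minimax regret only up to a factor polylogarithmic in $d/v$.

## Appendix: A mistake potential for weighted samples

The potential below is a variant of the Littlestone dimensions for sequences with errors studied in [19], [20]. The bound on $\Phi(0)$ uses the device, from [5], of flipping the predictions of Littlestone's algorithm.

*Lemma 11:* There are $\Phi$ and $\phi$ satisfying (6) and (7).

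PROOF. For a branch $b$ of a tree, let $|b|$ be its length and let $E_b(f)$ be the number of its examples that $f$ misclassifies. Define

$$
\Phi(L)=\sup_{\mathcal T}\ \min_{b\text{ branch of }\mathcal T}\left(\frac{|b|}5-\inf_{f\in\mathcal H}\big[L(f)+E_b(f)\big]\right).
$$

The supremum is over all trees, complete or not. The tree with a single leaf gives $\Phi(L)\ge-\inf L$. The inequality $\Phi(L')\le\Phi(L)+\sup(L-L')$ holds branch by branch.

To bound $\Phi(0)$, fix a tree and descend it at random. At each node, compute the prediction of Littlestone's algorithm and flip it with probability $1/8$. Call the result the hidden label, and feed it to the algorithm, which may behave arbitrarily on inconsistent data. Flip the hidden label again with probability $1/8$ to select the edge.

By always choosing the less likely edge, we find a branch $b$ of probability at most $2^{-|b|}$. Now let $f\in\mathcal H$. The event that the walk follows $b$, with hidden labels equal to those of $f$, requires at most $d+E_b(f)$ flips. Hence

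$$
8^{-d-E_b(f)}\,(7/8)^{2|b|}\le2^{-|b|}.
$$

Since $(49/32)^5>8$, this gives $|b|/5\le d+E_b(f)$. Thus $\Phi(0)\le d$, and $\Phi$ is finite everywhere.

Joining two trees under a root that carries $x$ shows that

$$
\Phi(L)\ge\tfrac15+\min_{y\in\{0,1\}}\Phi(L+e_{x,y}).
$$

Let $\phi(L,x)$ be a label $y$ maximizing $\Phi(L+e_{x,y})$. The other label is then a minimizer, so (7) holds for it. For $y=\phi(L,x)$, inequality (7) follows from the last inequality in (6). ∎

## References

[1] D. Helmbold and S. Panizza, "Some label efficient learning results," in *Proc. 10th Annual Conference on Computational Learning Theory*, 1997, pp. 218–230.

[2] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Transactions on Information Theory*, vol. 51, no. 6, pp. 2152–2162, 2005.

[3] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

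[4] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. Conference on Learning Theory*, 2009.

[6] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *Proc. ACM Symposium on Theory of Computing*, 2021.

[7] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, no. 1, pp. 57–84, 1993.

[8] E. Lehrer and E. Solan, "Approachability with bounded memory," *Games and Economic Behavior*, vol. 66, no. 2, 2009.

[9] J. Schneider and K. Vodrahalli, "Online learning with bounded recall," in *Proc. International Conference on Machine Learning*, 2024.

[10] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. ACM Symposium on Theory of Computing*, 2018, arXiv:1612.02526.

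[11] K. Gatmiry and J. Schneider, "Adversarial online learning with temporal feedback graphs," in *Proc. Conference on Learning Theory*, 2024, arXiv:2407.00571.

[12] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2023, arXiv:2303.01673.

[13] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi, "Mergeable summaries," *ACM Transactions on Database Systems*, vol. 38, no. 4, 2013.

[14] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Advances in Neural Information Processing Systems*, 2012.

[15] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *Proc. Conference on Learning Theory*, 2015.

[16] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. Conference on Learning Theory*, 2022.

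[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, pp. 321–352, 2007.

[19] P. Auer and P. Long, "Structural results about on-line learning models with and without queries," *Machine Learning*, vol. 36, pp. 147–181, 1999.

[20] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, "Optimal prediction using expert advice and randomized Littlestone dimension," in *Proc. Conference on Learning Theory*, 2023.
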